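\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ocal}{\mathcal{O}}
\newenvironment{code}
 {\begin{tabbing}\hspace*{2.2em}\=\hspace*{1.5em}\=\hspace*{1.5em}\=\hspace*{1.5em}\=\kill}
 {\end{tabbing}}

\title{A Constant-Factor Approximation for Metric Facility Leasing\\
with Time Windows and Delay Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider metric facility leasing when a client need not be served on a fixed day. It may
be rejected, or it may be served early or late for a penalty that is an arbitrary,
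explicitly given, unimodal function of the service day. We give a deterministic
290-approximation for any number of lease types. As in the usual leasing model, prices depend
on the site and the type, but not on the starting day. A special case is offline facility
location with deadlines or delay, for which the best published factor that we know of is
logarithmic. The main tool is a piercing theorem for products of a ball and a time interval.
It holds in every finite metric space, provided that the balls may be enlarged by a constant
factor.
\end{abstract}

\section{Introduction}

Metric facility location asks where to open facilities so that the opening costs, together
with the distances from the clients to their nearest facilities, are as small as possible.
Factors below $1.463$ are NP-hard to attain \cite{GK99,Svi02}, and Li \cite{Li13} obtained
$1.488$; see \cite{HMM26} for recent work at the threshold. Constant factors are also known
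when clients can be turned away at a price \cite{CKMN01,LDXX15}.

In facility leasing \cite{AG07}, each client appears on a given day, and facilities are rented
for one of $K$ durations. Nagarajan and Williamson \cite{NW13} gave a 3-approximation. De Lima,
San Felice and Lee \cite{LSL16} added penalties and presented an algorithm with the same
factor. Their penalty is all or nothing: a client that is not served on its own day is lost.
The provider cannot compensate a client for waiting until a lease is available nearby.

Waiting has mostly been studied online. Li~\emph{et al.} \cite{LMMMR15} introduced deadlines
into online leasing. Azar and Touitou \cite{AT19} introduced facility location with deadlines
or delay, where a facility exists for a single instant. Their later polynomial-time algorithm
\cite{AT20} has ratio $O(\log |V|)$ on a metric space $V$, and we know of no better published
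ratio for the offline problem. Constant factors are known for special waiting costs, namely
linear delay \cite{BBBM22} and one charge for the longest wait in each batch \cite{LRL26}. The
offline problem with deadlines is also an instance of \emph{subadditive cover over time}.
Bosman and Olver \cite{BO20} obtained doubly logarithmic factors for two other instances, in
which the daily cost is a Steiner tree cost or a submodular function.

Here we allow both leases and waiting. In the \textbf{facility leasing problem with timing
penalties} (\textsc{TPFLe}), each client has a penalty for rejection and a penalty for each
possible service day. The latter is unimodal: it first does not increase, and then does not
decrease. This covers time windows, delay costs, holding costs for early service, and the
model of \cite{LSL16}. We obtain a deterministic 290-approximation
(Theorem~\ref{thm:main}). The metric and the number of lease types are arbitrary, and the price
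of a lease is any nonnegative function of its site and type. With one-day leases, this gives
a constant factor for offline facility location with deadlines or with explicitly given delay
functions.

The difficulty is that some clients can wait but not travel, while others can travel but not
wait. A good solution takes the place of a lease from a client of the first kind and its day
from a client of the second kind. Treating each scale of distances separately misses this
sharing and pays once per scale. We handle all scales together by a geometric result
(Theorem~\ref{thm:pierce}). Suppose that each of finitely many sets of the form
$\text{ball}\times\text{interval}$ holds an $\varepsilon$ fraction of a measure on space and
time. Then $20/\varepsilon$ points meet all of them, once the radii are multiplied by $144$.
The intervals are not enlarged, so no deadline is violated.

The closest geometric work concerns axis-parallel rectangles, which correspond to $V$ being a
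line. If the points must come from the support of the measure, the right bound there is
$\Theta(\varepsilon^{-1}\log\log\varepsilon^{-1})$ \cite{AES10,PT13}. For unrestricted points, a
recent preprint \cite{Rec26} gives constant-factor approximations for piercing rectangles. Our
contribution is the case of general metrics, where passing through a tree embedding would lose
a logarithmic factor. We claim no new piercing bound for lines or trees.

Three ingredients are borrowed. We filter a fractional solution as in \cite{LV92,NS16}. We
serve one class of clients by the primal-dual method of \cite{JV01}, with the tripling of
leases from \cite{NW13,LSL16}. We also use the familiar fact that crossing rectangles are
partially ordered (see, e.g., \cite{PT13}). Section~\ref{sec:other} extends the result to
submodular rejection penalties and discusses the role of our assumptions.

\section{Notation and Problem Definition}

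Days are integers. A lease $f=(p_f,k_f,t_f)$ has a site $p_f$, a type
$k_f\in[K]:=\{1,\dots,K\}$ and a starting day $t_f$. Its price is $\gamma_f:=\gamma(p_f,k_f)$,
its duration is $\delta_f:=\delta(k_f)$, and it is active on the days of
$I_f:=\{t_f,\dots,t_f+\delta_f-1\}$. We write $B(p,r):=\{q\in V: d(p,q)\le r\}$.

A client $j=(p_j,\pi_j,h_j)$ has a location $p_j$, a rejection penalty $\pi_j\in[0,\infty]$ and
a timing penalty $h_j:\mathbb{Z}\to[0,\infty]$. We require $h_j$ to be \textbf{unimodal}: for
every finite $R$, the set $\{t: h_j(t)\le R\}$ is a finite, possibly empty, interval of days.
The input lists the maximal intervals on which $h_j$ is finite and constant, with their
values. We call these intervals the \emph{steps} of $h_j$. The cost of serving $j$ with $f$ is
\[
 c(j,f):=d(p_j,p_f)+\min_{t\in I_f}h_j(t).
\]

\medskip\noindent\textbf{Problem} \textsc{TPFLe}$(V,d,F,K,\gamma,\delta,D)$.
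\emph{We are given a finite metric space $(V,d)$, sites $F\subseteq V$, prices
$\gamma:F\times[K]\to\mathbb{R}_+$, positive integer durations $\delta(1),\dots,\delta(K)$, and
a collection $D$ of $n$ clients with unimodal timing penalties. We seek a finite set
$X\subseteq F\times[K]\times\mathbb{Z}$ of leases that minimizes}
\[
 \sum_{f\in X}\gamma_f+\sum_{j\in D}\min\Big\{\pi_j,\ \min_{f\in X}c(j,f)\Big\}.
\]

We assume that the finite input values are rational and that the optimum is finite. The problem
of \cite{LSL16} is the case in which each $h_j$ is zero on one day and infinite elsewhere.
Negative starting days are only a convenience: if nobody can be served before day $0$, an
earlier lease can be postponed to day $0$.

Let $E$ be the set of last days of all steps, and let $\Fcal:=F\times[K]\times E$. Some optimal
solution is contained in $\Fcal$. To see this, take a lease that serves some clients, and for
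each of them take the step in which it is served. Postpone the start of the lease to the
earliest last day of these steps. The lease still meets all of them.

\section{Primal-Dual Formulation}

\begin{itemize}
\item Primal relaxation:
\[
\begin{array}{lll}
\text{minimize} & \multicolumn{2}{l}{\sum_{f\in\Fcal}\gamma_f y_f
  +\sum_{j\in D}\sum_{f\in\Fcal}c(j,f)\,x_{jf}+\sum_{j\in D}\pi_j z_j}\\[1ex]
\text{subject to} & x_{jf}\le y_f & \forall j\in D,\ f\in\Fcal\\
 & \sum_{f\in\Fcal}x_{jf}+z_j=1 & \forall j\in D\\
 & x,y,z\ge 0.
\end{array}
\]
(The variables $y$, $x$ and $z$ stand for purchases, assignments and rejections. Variables with
an infinite coefficient are omitted.)
\end{itemize}

Fix a feasible solution. Let $\Phi:=\sum_f\gamma_fy_f$ be its leasing cost, let
$C_j:=\sum_f c(j,f)x_{jf}+\pi_jz_j$ be the cost of client $j$, and put $R_j:=2C_j$. For a set $N$
of leases, write $y(N):=\sum_{f\in N}y_f$.

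Let $D_0:=\{j:\pi_j\le R_j\}$, and consider $j\notin D_0$. By Markov's inequality, the options
that cost $j$ more than $R_j$ have total weight at most $1/2$ (weight zero if $C_j=0$). Rejection
is one of these options. Hence the leases with $c(j,f)\le R_j$ have total $y$-value at least
$1/2$. In particular, the \textbf{window} $W_j:=\{t:h_j(t)\le R_j\}$ is a nonempty interval. Let
$t_j$ be its first day, and define
\[
 N_j:=\{f\in\Fcal: p_f\in B(p_j,R_j),\ t_j\in I_f\},\qquad
 M_j:=\{f\in\Fcal: p_f\in B(p_j,R_j),\ t_f\in W_j\}.
\]
A lease that meets $W_j$ is active on day $t_j$ or starts in $W_j$, so $y(N_j)+y(M_j)\ge 1/2$. We
can therefore partition $D\setminus D_0$ into $D_1$ and $D_2$ so that
\begin{equation}\label{eq:split}
 y(N_j)\ge \tfrac1{10}\quad\text{for } j\in D_1,\qquad
 y(M_j)\ge \tfrac25\quad\text{for } j\in D_2.
\end{equation}

\begin{itemize}
\item Dual of the fractional problem of choosing a lease from each $N_j$, $j\in D_1$:
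\[
\begin{array}{lll}
\text{maximize} & \sum_{j\in D_1}\alpha_j\\[1ex]
\text{subject to} & \sum_{j\in D_1:\,f\in N_j}\alpha_j\le\gamma_f & \forall f\in\Fcal\\
 & \alpha\ge0.
\end{array}
\]
(Client $j$ offers $\alpha_j$ to every lease in $N_j$. A lease is \textbf{tight} when the offers
add up to its price.)
\end{itemize}

\section{Algorithm}

The algorithm rejects $D_0$, serves $D_1$ by a variant of the method of \cite{NW13,LSL16}, and
serves $D_2$ with a new procedure, \textsc{Pierce}. For that procedure we identify day $t$ with
the real interval $[t,t+1)$, so that each $W_j$ becomes a half-open interval.

\begin{code}
\textbf{Algorithm} \textsc{RoundTPFLe}$(V,d,F,K,\gamma,\delta,D)$\\
01\>solve the primal relaxation, compute $D_0,D_1,D_2$, and set $\alpha\leftarrow0$\\
02\>for each $j\in D_1$, in nondecreasing order of $R_j$, do\\
03\>\>raise $\alpha_j$, possibly by zero, until some lease $f_j\in N_j$ is tight\\
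04\>let $G$ be the graph on $\{f_j:j\in D_1\}$ in which two leases are adjacent\\
\>\>if both belong to $N_i$ for some $i$ with $\alpha_i>0$\\
05\>choose a maximal independent set $X'$ of $G$ greedily, longest leases first\\
06\>$X\leftarrow\{(p_f,k_f,t_f+s\delta_f): f\in X',\ s\in\{-1,0,1\}\}$\\
07\>for each $j\in D_2$ do\\
08\>\>choose $q_j\in F\cap B(p_j,R_j)$ and $k_j\in[K]$ minimizing $g_j:=\gamma(q_j,k_j)$\\
09\>\>if $g_j=0$ then add $(q_j,k_j,t_j)$ to $X$\\
10\>for each integer $\ell$ such that $J_\ell:=\{j\in D_2:2^\ell\le g_j<2^{\ell+1}\}$ is nonempty do\\
11\>\>let $\mu_\ell$ be the measure on $V\times\mathbb{R}$ in which each $f\in\Fcal$ with $\gamma_f\ge2^\ell$\\
\>\>\>spreads mass $25y_f$ uniformly over $\{p_f\}\times[t_f,t_f+1)$\\
12\>\>for each pair $(i,\tau)$ output by \textsc{Pierce}$(J_\ell,\mu_\ell)$, add $(q_i,k_i,\lfloor\tau\rfloor)$ to $X$\\
13\>return $X$
\end{code}

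Procedure \textsc{Pierce} receives a set $J$ of clients and a measure $\mu$ on
$V\times\mathbb{R}$, with piecewise constant density in time and finite total mass $\|\mu\|$,
such that
\begin{equation}\label{eq:mass}
 \mu\big(B(p_j,R_j)\times W_j\big)\ge10\qquad\text{for every } j\in J.
\end{equation}
It works with boxes. A \textbf{box} $a=(i_a,r_a,W_a)$ has an owner $i_a\in J$, a positive radius
$r_a\ge R_{i_a}$, and a window $W_a$ of the form $[s,e)$. Its center $p_a$ is the location of its
owner. Its \emph{region} is $B(p_a,r_a)\times W_a$, and its \emph{mass} is the measure of its
region. Put $B^*_a:=B(p_a,3r_a)$. We use four relations between boxes:
\begin{itemize}
\item $a$ and $b$ are \textbf{near} if $d(p_a,p_b)\le\max\{r_a,r_b\}+2\min\{r_a,r_b\}$;
\item $a$ and $b$ \textbf{conflict} if they are near and their windows intersect;
\item $a$ \textbf{replaces} $b$ if $B^*_a\subseteq B^*_b$ and $W_a\subseteq W_b$;
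\item $a\prec b$ if $r_a<r_b$, $B^*_a\subseteq B^*_b$ and $W_a\supseteq W_b$.
\end{itemize}
Replacement is transitive, and $\prec$ is a strict partial order. Note that the two relations
compare windows in opposite directions.

\begin{code}
\textbf{Procedure} \textsc{Pierce}$(J,\mu)$\\
01\>for each $j\in J$ do\\
02\>\>form the box $(j,r_j,W_j)$, where $r_j$ is the least power of $16$ with $r_j\ge R_j$\\
03\>\>cut its window in two, obtaining a \emph{left half} and a \emph{right half} of mass at least $5$ each\\
04\>$S\leftarrow\emptyset$\\
05\>for each box $a$ of line 02, in nonincreasing order of the left endpoint of $W_a$, do\\
06\>\>add $a$ to $S$, unless $W_a$ contains the window of the left half\\
\>\>\>of some $b\in S$ that is near $a$ and has the same radius\\
07\>$\Acal_1\leftarrow$ the right halves of the boxes in $S$\\
08\>$\Acal_2\leftarrow$ the left halves of the boxes in $S$, except those whose window contains\\
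\>\>the window of a near box of $\Acal_1$ with the same radius\\
09\>for $s=1,2$ do\\
10\>\>partition \textsc{Align}$(\Acal_s)$ into the least possible number of chains of $\prec$\\
11\>\>for each chain, with least box $u$ and greatest box $v$, output $(i_u,\min W_v)$
\end{code}

Powers may have negative exponents. If $R_j=0$, line 02 takes for $r_j$ a power of $16$ such that
$9r_j$ is less than every positive distance. Thus, in all cases,
\begin{equation}\label{eq:round}
 B(p_j,9r_j)\subseteq B(p_j,144R_j).
\end{equation}

One lease will serve a whole chain: the smallest ball gives the place, and the shortest window
gives the day. The job of \textsc{Align} is to modify the boxes so that any two with
intersecting regions are comparable. Say that a window \textbf{straddles} a real number if that
number lies in its interior.

\begin{code}
\textbf{Procedure} \textsc{Align}$(\Acal)$\\
01\>$\Lcal\leftarrow\emptyset$\\
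02\>for each radius $r$ occurring in $\Acal$, in decreasing order, do\\
03\>\>call a member of $\Lcal$ \emph{old} if its radius is at least $16r$; call a pair $(b,a)$ \emph{heavy} if\\
\>\>\>$b\in\Lcal$ is old, $a\in\Acal$ has radius $r$ and is near $b$, and $\mu(B(p_a,r)\times W_b)\ge1$\\
04\>\>while there is a heavy pair do\\
05\>\>\>choose a heavy pair $(b,a)$ with $W_b$ as short as possible\\
06\>\>\>delete from $\Lcal$ every old $b'$ with $W_{b'}\supseteq W_b$ and $d(p_a,p_{b'})\le r_{b'}+14r$\\
07\>\>\>add $(i_a,4r,W_b)$ to $\Lcal$\\
08\>\>for each $a\in\Acal$ of radius $r$ do\\
09\>\>\>$\Ocal\leftarrow$ the windows of the old members of $\Lcal$ near $a$\\
10\>\>\>$\Mcal\leftarrow$ the windows of the members of $\Lcal$ of radius $4r$ near $a$\\
11\>\>\>$W'\leftarrow W_a$ minus all windows of $\Ocal$ that straddle an endpoint of $W_a$\\
12\>\>\>cut $W'$ at the endpoints of those windows of $\Mcal$ that straddle an endpoint of $W'$\\
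13\>\>\>let $W$ be a resulting piece that maximizes $\mu(B(p_a,r)\times W)$\\
14\>\>\>delete from $\Lcal$ every box of radius $4r$ near $a$ whose window contains $W$\\
15\>\>\>add $(i_a,r,W)$ to $\Lcal$\\
16\>return $\Lcal$
\end{code}

The second loop trims the window of $a$ so that it does not partially overlap the window of a
larger box nearby. Trimming could destroy the mass of $a$ if those windows held much of it. The
first loop prevents this. It moves the offending boxes down to the intermediate radius $4r$,
where near boxes turn out to have disjoint windows.

The running time is polynomial. The set $\Fcal$ has polynomial size, and there are at most $n$
sets $J_\ell$. In \textsc{Align}, line 06 always deletes $b$, so $|\Lcal|\le|\Acal|$ and the while
loop runs at most $|\Acal|$ times per radius. That procedure creates no new window endpoints.
A minimum chain partition is found by bipartite matching.

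\section{Analysis}

We will show that the leases in $X$ cost at most $230\,\Phi$, and that each client $j$ pays at most
$145R_j$. The analysis applies to any feasible solution of the relaxation.

\subsection{The clients of $D_1$}

The vector $\alpha$ is dual feasible throughout, so \eqref{eq:split} gives
\[
 \sum_{j\in D_1}\alpha_j\le10\sum_{j\in D_1}\alpha_j\,y(N_j)
 =10\sum_{f\in\Fcal}y_f\sum_{j\in D_1:\,f\in N_j}\alpha_j\le10\,\Phi .
\]
Every lease of $X'$ is tight, and a client $i$ with $\alpha_i>0$ has at most one lease of $X'$ in
$N_i$. Hence $X'$ costs at most $10\,\Phi$, and its three copies cost at most $30\,\Phi$.

Let $j\in D_1$. If $f_j\in X'$, then $X$ has a lease within distance $R_j$ of $p_j$ that is active
on day $t_j$. Otherwise there are $f\in X'$ with $\delta_f\ge\delta_{f_j}$ and a client $i$ with
$\alpha_i>0$ and $f,f_j\in N_i$. Client $i$ was not scanned after $j$, since $f_j$ would then
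already have been tight and $\alpha_i$ would be zero. So $R_i\le R_j$, and
\[
 d(p_j,p_f)\le R_j+2R_i\le3R_j .
\]
Both leases are active on day $t_i$, and $f$ is at least as long as $f_j$. Therefore the three
copies of $f$ cover $I_{f_j}$, which contains $t_j$. Since $h_j(t_j)\le R_j$, we obtain the
following.

\begin{lemma}\label{lem:first}
The leases bought in line 06 of \textsc{RoundTPFLe} cost at most $30\,\Phi$. For each $j\in D_1$,
one of them satisfies $c(j,f)\le4R_j$.
\end{lemma}

\subsection{Boxes of equal radius}

We turn to lines 01--08 of \textsc{Pierce}. The cut in line 03 exists by \eqref{eq:mass}, because
$\mu$ has a density in time. Fix a radius $r$; two boxes of this radius are near exactly when
their centers are within $3r$. For a box $a$ of line 02, let $[s_a,m_a)$ and $[m_a,e_a)$ be the
windows of its halves.

Let $a,b\in S$ be near boxes of radius $r$, with $a$ added after $b$. Then $s_a\le s_b$. Since
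$W_a$ does not contain $[s_b,m_b)$, we must have
\[
 e_a<m_b .
\]
So the two right halves have disjoint windows. If the windows of the two left halves intersect,
then $s_b<m_a$, and hence $[m_a,e_a)\subseteq[s_b,m_b)$. In that case line 08 excludes the left
half of $b$. Thus there is no conflict between boxes of radius $r$ within $\Acal_1$ or within
$\Acal_2$.

Now let $a$ be any box of line 02 with radius $r$. Its window contains that of the left half of a
near box $b\in S$ of radius $r$, where $b=a$ if $a\in S$. Either this half is in $\Acal_2$, or its
window contains that of a box of $\Acal_1$ of radius $r$ that is near $b$. This proves the next
lemma.

\begin{lemma}\label{lem:equal}
All boxes in $\Acal_1$ and $\Acal_2$ have mass at least $5$, and neither family has a conflict
between distinct boxes of equal radius. For each $j\in J$ there is $a\in\Acal_1\cup\Acal_2$ with
$r_a=r_j$, $W_a\subseteq W_j$ and $d(p_j,p_a)\le6r_j$.
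\end{lemma}

\subsection{Boxes of different radii}

Call a family of boxes \textbf{aligned} if any two distinct members that conflict have different
radii, and the window of the one with the larger radius is contained in the window of the other.
We will use the following property of nearness:
\begin{equation}\label{eq:near}
 \text{if $a$ is near both $b$ and $b'$, and $r_b,r_{b'}\ge4r_a$, then $b$ is near $b'$.}
\end{equation}
Indeed, $d(p_b,p_{b'})\le r_b+r_{b'}+4r_a\le r_b+r_{b'}+\min\{r_b,r_{b'}\}$.

Consider \textsc{Align}$(\Acal)$ for $\Acal\in\{\Acal_1,\Acal_2\}$. We show that each iteration of
either inner loop preserves three invariants:
\begin{enumerate}
\item[(I1)] every member of $\Lcal$ has mass at least $1$;
\item[(I2)] every box of $\Acal$ already handled in lines 09--15 is replaced by a member of $\Lcal$;
\item[(I3)] $\Lcal$ is aligned.
\end{enumerate}
The radii in $\Acal$ are powers of $16$, so all members of $\Lcal$ are old when the round for $r$
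begins.

\paragraph{The first loop.}
Let $(b,a)$ be the chosen pair, and let $u=(i_a,4r,W_b)$ be the new box. It has mass at least $1$
because the pair is heavy, which gives (I1). Each deleted box $b'$ satisfies
$W_u\subseteq W_{b'}$ and
\[
 d(p_u,p_{b'})+3r_u\le r_{b'}+26r\le3r_{b'} .
\]
So $u$ replaces $b'$, and (I2) follows by transitivity. For (I3), suppose that $u$ conflicts with
another box $v$ that is in $\Lcal$ after the iteration. There are two cases.

First let $v$ be old. The box $u$ is near both $b$ and $v$, so $b$ and $v$ are near by
\eqref{eq:near}. They are distinct, since $b$ was deleted, and their windows intersect. By (I3)
before the iteration, one of the two windows contains the other. If $W_v\supseteq W_b$, line 06
would have deleted $v$, because $d(p_a,p_v)\le r_v+8r$. Hence $W_v\subseteq W_b=W_u$, as (I3)
requires.

Now let $v$ have radius $4r$. It was created earlier in this round from a pair $(b_0,a_0)$, so
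$W_v=W_{b_0}$ and $d(p_a,p_{a_0})\le12r$. Just before that earlier iteration, $b$ and $b_0$ were
both in $\Lcal$. They are distinct, since $b_0$ was then deleted and $b$ was not. The pair $(b,a)$
was already heavy, so $W_{b_0}$ is no longer than $W_b$. Moreover,
\[
 d(p_b,p_{b_0})\le(r_b+2r)+12r+(r_{b_0}+2r)\le r_b+r_{b_0}+\min\{r_b,r_{b_0}\}.
\]
Thus $b$ and $b_0$ conflict. By (I3) and the comparison of lengths, $W_{b_0}\subseteq W_b$. But
$d(p_{a_0},p_b)\le r_b+14r$, so the earlier iteration deleted $b$. This contradiction shows that
the second case does not occur.

\paragraph{The second loop.}
Fix the box $a$ of the current iteration, and write $\nu(U):=\mu(B(p_a,r)\times U)$. By
\eqref{eq:near}, the boxes that define $\Ocal$ and $\Mcal$ are pairwise near. Since $\Lcal$ is
aligned and no heavy pair remains, we have:
\begin{enumerate}
\item[(a)] any two windows of $\Ocal$ are nested or disjoint;
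\item[(b)] the windows of $\Mcal$ are pairwise disjoint;
\item[(c)] a window of $\Ocal$ that meets a window of $\Mcal$ is contained in it;
\item[(d)] $\nu(O)<1$ for every $O\in\Ocal$.
\end{enumerate}

By (a), the windows of $\Ocal$ that straddle a given endpoint of $W_a$ are all contained in the
largest of them. Line 11 therefore removes at most a prefix and a suffix of $W_a$, each of
$\nu$-measure less than $1$. So $W'$ is a half-open interval with $\nu(W')\ge3$.

No window of $\Ocal$ straddles an endpoint of $W'$. This is clear for an endpoint that did not
move. An endpoint that moved is an endpoint of the largest window $O\in\Ocal$ straddling the
corresponding endpoint of $W_a$. A window of $\Ocal$ straddling the new endpoint would meet $O$
without lying inside it. By (a) it would properly contain $O$, against the choice of $O$.

By (b), at most two windows of $\Mcal$ straddle an endpoint of $W'$. Each has at most one endpoint
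in the interior of $W'$. Hence line 12 produces at most three pieces, and $\nu(W)\ge1$. This gives
(I1) for the new box $u=(i_a,r,W)$. Clearly $u$ replaces $a$. It also replaces each box $v$ deleted
in line 14, since $W\subseteq W_v$ and $d(p_u,p_v)+3r\le9r\le3r_v$. This gives (I2).

For (I3), note that a window straddling neither endpoint of $W$ is contained in $W$ or disjoint
from it. We examine the members of $\Lcal$ near $u$ according to their radius.
\begin{itemize}
\item \emph{Old boxes.} A window of $\Ocal$ straddles no endpoint of $W'$. By (c), it straddles no
endpoint of a window of $\Mcal$ either. So it is contained in $W$ or disjoint from $W$.
\item \emph{Boxes of radius $4r$.} Let $M\in\Mcal$. By (b), $M$ straddles none of the cuts of
line 12. If it straddles no endpoint of $W'$, it is contained in $W$ or disjoint from $W$. Otherwise
$M\cap W'$ is one of the pieces. Then $M$ is disjoint from $W$, or it contains $W$ and its box is
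deleted.
\item \emph{Boxes of radius $r$.} Each was obtained by shortening the window of another box of
$\Acal$ of radius $r$. By Lemma~\ref{lem:equal}, it does not conflict with $u$.
\end{itemize}
All three invariants are preserved, and we conclude as follows.

\begin{lemma}\label{lem:align}
For $s=1,2$, \textsc{Align}$(\Acal_s)$ is an aligned family of boxes of mass at least $1$, whose
radii are powers of $4$. Every box of $\Acal_s$ is replaced by one of its members.
\end{lemma}

\subsection{Counting the chains}

Let $\Lcal$ be one of these two families, and suppose that the regions of distinct $a,b\in\Lcal$
intersect. Then $d(p_a,p_b)\le r_a+r_b$, so the boxes conflict. Their radii therefore differ, say
$4r_a\le r_b$, and $W_b\subseteq W_a$. Also
\[
 d(p_a,p_b)+3r_a\le r_b+4r_a\le2r_b ,
\]
so $a\prec b$. Consequently the boxes of an antichain have disjoint regions. Each has mass at least
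$1$, so an antichain has at most $\|\mu\|$ members. By Dilworth's theorem \cite{Dil50}, the least
number of chains that partition a finite partial order equals the largest size of an antichain.
Hence each of the two families yields at most $\|\mu\|$ pairs.

Let $j\in J$. Take the box $a\in\Acal_s$ given by Lemma~\ref{lem:equal}, and a box $b$ of
\textsc{Align}$(\Acal_s)$ that replaces it. Let $u$ and $v$ be the least and greatest boxes in the
chain of $b$, and let $(i,\tau)$ be the pair output for that chain. Then
\[
 \tau\in W_v\subseteq W_b\subseteq W_a\subseteq W_j
 \qquad\text{and}\qquad
 B(p_i,R_i)\subseteq B^*_u\subseteq B^*_b\subseteq B^*_a\subseteq B(p_j,9r_j).
\]
Together with \eqref{eq:round}, this proves the piercing theorem.

\begin{theorem}\label{thm:pierce}
Let $(V,d)$ be a finite metric space, and let $\mu$ be a finite measure on $V\times\mathbb{R}$ with
piecewise constant density in time. Let $B(p_j,R_j)\times W_j$, $j\in J$, be finitely many products
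of a ball and a bounded half-open interval, each of measure at least $10$. In polynomial time,
\textsc{Pierce} finds at most $2\|\mu\|$ pairs in $J\times\mathbb{R}$ such that, for each $j\in J$,
some pair $(i,\tau)$ satisfies $\tau\in W_j$ and $B(p_i,R_i)\subseteq B(p_j,144R_j)$.
\end{theorem}

The form stated in the introduction follows by scaling the measure to total mass $10/\varepsilon$.

\subsection{The total cost}

Let $j\in J_\ell$. By the choice of $g_j$, every lease in $M_j$ has price at least $2^\ell$. Each
such lease therefore puts mass $25y_f$ of $\mu_\ell$ inside $B(p_j,R_j)\times W_j$. By
\eqref{eq:split}, these masses add up to at least $10$, so \eqref{eq:mass} holds.

Take the pair $(i,\tau)$ that Theorem~\ref{thm:pierce} provides for $j$. Since $q_i\in B(p_i,R_i)$,
the lease $f=(q_i,k_i,\lfloor\tau\rfloor)$ is within distance $144R_j$ of $p_j$. Its first day is in
$W_j$, so $c(j,f)\le145R_j$. The clients of $D_2$ with $g_j=0$ and the clients of $D_0$ pay at most
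$R_j$. With Lemma~\ref{lem:first}, every client pays at most $145R_j=290\,C_j$.

Each lease bought for $J_\ell$ costs less than $2^{\ell+1}$. The leases of line 12 thus cost at most
\[
 \sum_\ell 2^{\ell+1}\cdot2\|\mu_\ell\|
 \le50\sum_{f\in\Fcal}y_f\sum_{\ell\in\mathbb{Z}:\,2^\ell\le\gamma_f}2^{\ell+1}
 \le50\sum_{f\in\Fcal}4\gamma_fy_f=200\,\Phi .
\]
Those of line 09 are free, and those of line 06 cost at most $30\,\Phi$. Altogether the solution
costs at most
\[
 230\,\Phi+290\sum_{j\in D}C_j .
\]
For an optimal solution of the relaxation, $\Phi+\sum_jC_j$ is a lower bound on the optimum. We have
proved our main result.

\begin{theorem}\label{thm:main}
For unimodal timing penalties given by their steps, and prices that do not depend on the starting
day, \textsc{RoundTPFLe} is a deterministic polynomial-time 290-approximation for \textsc{TPFLe}, in
every finite metric space and for any number of lease types. The relaxation has integrality gap at
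most $290$.
\end{theorem}

\section{Other Penalties and Other Prices}\label{sec:other}

\paragraph{Submodular rejection penalties.}
As discussed in \cite{LDXX15,LSL16}, one may charge $\pi(Z)$ for the set $Z$ of rejected clients,
where $\pi$ is monotone and submodular and $\pi(\emptyset)=0$. The standard threshold argument
applies. Replace $\sum_j\pi_jz_j$ in the relaxation by the Lov\'asz extension
$\hat\pi(z)=\int_0^1\pi(\{j:z_j\ge\theta\})\,d\theta$. This function is convex, and the ellipsoid
method solves the program with a value oracle for $\pi$ \cite{GLS88}.

Reject $Z=\{j:z_j\ge1/291\}$. By monotonicity, $\pi(Z)\le291\,\hat\pi(z)$. For the other clients,
the values $x_{jf}/(1-z_j)$ and $\frac{291}{290}y_f$ form a feasible solution without rejections.
Rounding it, with all $\pi_j=\infty$, gives the following.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, there is a 291-approximation when the rejection
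penalty is a normalized monotone submodular function given by a value oracle.
\end{corollary}

\paragraph{Timing penalties that are not unimodal.}
Take one site and one-day leases of unit price, and forbid rejection. If each $h_j$ may be zero on
an arbitrary set of days and infinite elsewhere, we obtain the hitting set problem. So no constant
factor is possible for general timing penalties unless P~=~NP \cite{LY94}.

\paragraph{Prices that depend on the day.}
Our algorithm combines sites and days that the fractional solution may never use together. Without
this freedom the integrality gap is unbounded. The argument below adapts the random construction of
Pach and Tardos \cite{PT13}, and we include it only to show where Theorem~\ref{thm:main} stops.

Fix an integer $m\ge1$, and let $L=4m\cdot4^m$ and $T=m2^L$. Give the days $1,\dots,T$ to the root of
a complete binary tree of depth $L$. Each internal node divides its days into consecutive groups of
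$2m$. It splits each group, uniformly and independently, into two \emph{halves} of $m$ days, one for
each child.

Fix a set $S$ of at most $T/4$ days. At each depth less than $L$, at least $T/(4m)$ groups have $m$
or more days outside $S$. Given the earlier splits, each such group sends its left child a half
disjoint from $S$ with probability at least $4^{-m}$. So $S$ meets all halves with probability at
most $\exp(-4^{-m}LT/(4m))=e^{-T}$. As there are at most $2^T$ sets $S$, we can fix an outcome in
which every such set misses some half.

Let $V=F$ be the set of leaves, and put $Q=LT$. Two distinct leaves are at distance $Q^{-i}$ if their
deepest common ancestor has depth $i$. Leases last one day. On day $t$, a lease costs $1$ at the leaf
that received $t$, and all other leases cost $T$. For each half $A$ given to a node $v$ of depth $i$,
place $TQ^{i-1}$ clients at a leaf in the subtree of $v$. They cannot be rejected, and their timing
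penalty is zero on $[\min A,\max A]$ and infinite elsewhere. The days of $v$ in this interval are
exactly those of $A$.

In the relaxation over all starting days, give each cheap lease the value $1/m$, at total cost $T/m$.
The clients of a half use its $m$ cheap leases and together pay at most $T/Q=1/L$. There are $LT/m$
halves, so the fractional cost is at most $2T/m$.

An integral solution of cost at most $T/4$ would buy only cheap leases, and their days would miss
some half. The clients of that half would each travel at least $Q^{-(i-1)}$, paying at least $T$ in
total, a contradiction. The gap is therefore at least $m/8$. Finally, $n\le TQ^L$, so
$\log\log n=O(m)$.

\begin{proposition}
If prices may depend arbitrarily on the site and the starting day, the relaxation has integrality
gap $\Omega(\log\log n)$, even for one-day leases, time windows and ultrametrics.
\end{proposition}

\end{document}
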